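# Unconditional Depth-Width Tradeoffs for Transformers on Flows and Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide transformers solve several graph problems in constant depth, and quadratic width lets a single token hold the whole graph. Below quadratic width, the evidence that depth remains necessary has rested on unproved conjectures. We prove unconditional tradeoffs for graphs with real edge weights, allowing unmasked attention, polynomially many heads and MLPs of any finite size. A transformer of depth $L$ and width $m\ge n$ that computes the maximum flow of $n$-node graphs must satisfy $L^2m=\Omega(n^2/\log^4n)$. Thus width $n^{2-\epsilon}$ forces polynomial depth. For shortest paths we determine the optimal depth, up to a constant factor, at every width from order $n^{4/3}$ to $n^2$. At width $n^{2-\epsilon}$ it is $\Theta(1+\epsilon\log n/\log(2/\epsilon))$. The lower bounds hold for softmax and hardmax attention. They apply to exact computation, and also to approximation within an explicit error that depends on the depth and size of the model.

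## 1 Introduction

A wider transformer can be evaluated in parallel, whereas each extra layer adds latency. It is therefore useful to know how much depth can be exchanged for width. Yehudai et al. (2025) studied this question on graphs, with one token for each row of the adjacency matrix. They showed that constant depth and linear width suffice to tell one cycle from two. With width $O(n^{2-1/k})$, constant depth suffices to count any $k$-node subgraph.

Much less is known in the opposite direction. Their unconditional lower bounds stop at linear width. Their one bound beyond that point concerns verifying Eulerian cycles in multigraphs, and it assumes the 1 vs. 2 cycle conjecture. This leaves a basic question:

> *Once the width exceeds the number of nodes, do natural graph problems still require depth, and how much?*

We answer it for two classical problems on weighted graphs. Section 4 shows that maximum flow requires polynomial depth unless the width is nearly quadratic. Section 5 gives the tight tradeoff for shortest paths. It also shows that, at each fixed depth $L\ge 2$, some bounded-hop distance needs a width that is both super-linear and sub-quadratic. Yehudai et al. asked whether such tasks exist. Table 1 shows the resulting hierarchy.

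| Task | Depth at width $n^{2-\epsilon}$ | Source |
|---|---|---|
| Counting a $k$-node subgraph, $\epsilon\le1/k$ | $O(1)$ | Yehudai et al. (2025) |
| Weighted shortest path, $\epsilon<2/3$ | $\Theta(\log n)$ | Theorems 5.1, 5.2 |
| Maximum flow, $\epsilon<1$ | $\tilde\Omega(n^{\epsilon/2})$; $O(n^\epsilon)$ with hardmax | Theorems 4.1, 4.2 |

*Table 1: The depth hierarchy at sub-quadratic width, for fixed $\epsilon>0$.*

Our lower bounds concern numerical computation to high accuracy. They do not prove the 1 vs. 2 cycle conjecture, and they do not apply to unweighted graphs.

## 2 Related Works

**Depth lower bounds for transformers.** Sanford et al. (2024a,b) derive conditional bounds by simulating transformers in the Massively Parallel Computation (MPC) model. Bechler-Speicher et al. (2026) obtain depth bounds for adjacency tokens from conjectured separations of circuit classes. Chen et al. (2024) prove unconditional bounds for decoders, using the causal mask. For Boolean inputs, comparable bounds for encoders, MPC or the congested clique would imply new circuit lower bounds (Chen et al., 2024; Roughgarden et al., 2018; Drucker et al., 2014). Real weights let us avoid these barriers.

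**Computation without bit operations.** The closest earlier results are those of Mulmuley (1999) and Mulmuley and Shah (2001), which build on Carstensen (1983). For PRAMs without bit operations, they prove a polynomial time bound for maximum flow and a logarithmic one for shortest paths. Their model allows general multiplication, but each processor performs one operation per step, and the proofs count regions in a low-dimensional slice of the input space. That count gives nothing here, since a single MLP may have any number of regions. Depth separations for ReLU networks (Telgarsky, 2016; Safran, 2026) also need a bound on size. Hertrich and Sering (2024) compute maximum flows with polynomial-size ReLU networks, and argue from P-completeness that such networks are unlikely to be shallow.

**Techniques.** Our adversary reveals one secret per round, as in Nemirovski (1994). Unpredictable table lookups drive the MPC bound of Chung et al. (2020), which uses a random oracle. Encoding monotone circuits in flows with geometric capacities goes back to Goldschlager et al. (1982).

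## 3 Problem setting and notations

Logarithms are in base 2, $n$ is sufficiently large, and $c,C$ denote positive absolute constants. Unmarked norms are Euclidean or Frobenius.

### 3.1 Transformers

An **MLP** is a map that is affine on each sign class of some finite family of affine functions. The continuous MLPs are exactly the finite ReLU networks (Arora et al., 2018).

An input MLP first maps each of the $n$ tokens into $\mathbb R^m$, where $m\le n^2$ is the **width**. Each of the $L\ge1$ layers then updates the tokens by

$$
\mathbf x_i\leftarrow\mathcal N_i\Big(\mathbf x_i+\sum_{h=1}^H\sum_{j=1}^n a^h_{ij}V_h\mathbf x_j\Big).
$$

The weights $a^h_{i\cdot}$ are computed from the scores $\langle Q_h\mathbf x_i,K_h\mathbf x_j\rangle$. Parameters may vary with the layer, and all MLPs may depend on the position $i$. The output is the first coordinate of token $n$. We assume $H\le n^{10}$; another fixed exponent would only change constants.

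We consider two variants.

- A **softmax** transformer uses the softmax of the scores and has continuous MLPs.
- A **hardmax** transformer averages over the keys of largest score. Its MLPs may be discontinuous.

The **complexity** of a transformer is the least $B\ge\log n$ such that each MLP is described by a family of at most $2^B$ affine functions. For softmax, $2^B$ must also bound the entries of $Q_h,K_h,V_h$, and the Lipschitz constant and norm at zero of each MLP. Every transformer has finite complexity. One-hidden-layer MLPs of polynomial size, with all weights polynomially bounded, give $B=O(\log n)$.

### 3.2 Graph inputs and accuracy

The input is a symmetric matrix $A\in[0,1]^{n\times n}$ with zero diagonal, and token $i$ is its $i$-th row. We write $\mathrm{flow}(A)$ for the maximum flow from node $1$ to node $n$ under capacities $A$. We write $\mathrm{dist}(A)$ for their distance under lengths $A$. Set

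$$\bar m=\max(m,n),\qquad R=n^2/\bar m.$$

A transformer **solves** a task if its error is at most $2^{-C_0L^2B}$ on every input, where $C_0$ is a sufficiently large absolute constant. Exact computation always qualifies, whatever the size of the MLPs and weights. All our constructions are exact.

The accuracy has to depend on $B$. Given any fixed tolerance, a large enough MLP can round a row and pack it into one number. One hardmax layer of linear width then gathers the entire rounded graph.

## 4 Polynomial depth for maximum flow

### 4.1 The lower bound

**Theorem 4.1.** *Every softmax or hardmax transformer that solves $\mathrm{flow}$ has depth*

$$L\ \ge\ \frac{c\sqrt R}{\log^2n}=\frac{c\,n}{\sqrt{\bar m}\,\log^2n}.$$

In particular, linear width requires depth $\tilde\Omega(\sqrt n)$, and polylogarithmic depth requires width $\tilde\Omega(n^2)$.

The idea is to write the capacities as a sum of terms at rapidly decreasing scales. Each scale discards some candidate cuts and leaves the rest exactly tied. The quantities that break these ties at later scales are masked by sums of larger capacities. The edges in each sum are selected by the outcome at the current scale, from a pool of more than $m$ edges.

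A token can learn a great deal about the $m$ numbers it receives. However, those numbers are chosen before the selection is known, so they almost never allow it to cancel a mask. Each layer therefore uncovers only a constant number of scales. One scale uses $\tilde O(\sqrt{\bar m})$ nodes, which gives the bound. Appendix A develops this argument in general form, and Appendix B applies it to flows.

### 4.2 A polynomial upper bound

**Theorem 4.2.** *For $m\ge Cn$, a hardmax transformer of width $m$ and depth $O(R+\log^2n)$ computes $\mathrm{flow}$ exactly.*

For hardmax transformers, the optimal depth thus lies between $\sqrt R$ and $R$, up to logarithmic factors. The construction processes the edges from heaviest to lightest, $\Theta(m)$ at a time. All nearly optimal cuts that cross a heavy edge do so in the same direction, so its contribution can be absorbed into $n$ node weights. This is related to the abundant arcs of strongly polynomial flow algorithms (Orlin, 2013).

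## 5 The optimal tradeoff for shortest paths

### 5.1 Matching bounds

For $R\ge2$, define

$$\lambda(n,m)=\frac{\log R}{\log(2+\log n/\log R)}.$$

**Theorem 5.1.** *Every softmax or hardmax transformer of width $m\le n^2/2$ that solves $\mathrm{dist}$ has depth at least $c\,\lambda(n,m)$.*

**Theorem 5.2.** *For $Cn^{4/3}\le m\le n^2/2$, a transformer of width $m$ and depth $O(1+\lambda(n,m))$ computes $\mathrm{dist}$ exactly. It may use either kind of attention, and has at most $2n^2$ heads and polynomial-size ReLU MLPs.*

Both proofs are in Appendix C. In the construction, two layers multiply the number of hops by a factor of order $2+\log n/\log R$. After $R^{O(1)}$ hops, a small set of hubs fits into one token. The lower bound shows that this rate of progress is optimal. Its hard instances are dense layered graphs, in which each scale joins bundles of tied paths along secret matchings.

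### 5.2 Tasks of intermediate width

Let $\mathrm{dist}_k(A)$ be the least length of a path from $1$ to $n$ with at most $k$ edges.

**Corollary 5.3.** *Fix $L\ge2$ and an even $K>240$, and let $k=K^{2L+1}+1$. The least width at which depth $L$ solves $\mathrm{dist}_k$ is $\Omega(n^{2-240/K})$ and $O(n^{2-2/(k+1)})$, with constants depending on $K$ and $L$.*

**Remark 5.4.** Theorems 4.1 and 5.1 also bound the rounds of exact MPC algorithms with polynomially many machines, each storing $m\ge n$ reals. The machines may perform any bounded number of linear operations and comparisons, and may exchange discrete information for free. Such an algorithm is a protocol in the sense of Appendix A.

## 6 Discussion and Future Work

On weighted graphs, width $n^{2-\epsilon}$ does not remove the need for depth, even with unlimited local computation. Two gaps remain: between $\sqrt R$ and $R$ for maximum flow, and the depth of shortest paths at widths below $n^{4/3}$. It would also be useful to make the accuracy threshold for softmax independent of the attention weights, as it is for hardmax.

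## References

- Arora, Basu, Mianjy, Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
- Batcher. Sorting networks and their applications. AFIPS, 1968.
- Bechler-Speicher, Yehudai, Harari, Sanford, Globerson, Bruna. Lost in tokenization. arXiv:2605.22471, 2026.
- Carbery, Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- Carstensen. Complexity of some parametric integer and network programming problems. Math. Program., 1983.
- Chen, Peng, Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- Chung, Ho, Sun. On the hardness of massively parallel computation. SPAA, 2020.
- Dolev, Lenzen, Peled. "Tri, tri again." DISC, 2012.
- Drucker, Kuhn, Oshman. On the power of the congested clique model. PODC, 2014.
- Goldschlager, Shaw, Staples. The maximum flow problem is log space complete for P. Theor. Comput. Sci., 1982.
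- Hertrich, Sering. ReLU neural networks of polynomial size for exact maximum flow computation. Math. Program., 2024.
- Mulmuley. Lower bounds in a parallel model without bit operations. SIAM J. Comput., 1999.
- Mulmuley, Shah. A lower bound for the shortest path problem. JCSS, 2001.
- Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- Orlin. Max flows in $O(nm)$ time, or better. STOC, 2013.
- Picard, Ratliff. Minimum cuts and related problems. Networks, 1975.
- Roughgarden, Vassilvitskii, Wang. Shuffles and circuits. JACM, 2018.
- Safran. Every layer counts. arXiv:2608.23877, 2026.
- Sanford, Hsu, Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024a.
- Sanford et al. Understanding transformer reasoning capabilities via graph algorithms. NeurIPS, 2024b.
- Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
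- Ullman, Yannakakis. High-probability parallel transitive-closure algorithms. SIAM J. Comput., 1991.
- Yehudai, Sanford, Bechler-Speicher, Fischer, Gilad-Bachrach, Globerson. Depth-width tradeoffs for transformers on graph tasks. NeurIPS, 2025. arXiv:2503.01805.

## A The lower bound framework

We use two published inequalities.

**Anti-concentration** (Carbery and Wright, 2001). If $P$ is a nonzero polynomial of degree at most 2 and $y$ is uniform on a convex body, then $\Pr[|P(y)|\le\theta(\mathbb EP^2)^{1/2}]\le C\sqrt\theta$ for all $\theta>0$.

**Matrix Chernoff** (Tropp, 2012). If $0\preceq M_k\preceq I$ are independent $d\times d$ matrices with $\sum_k\mathbb EM_k\preceq\mu I$, then $\Pr[\lambda_{\max}(\sum_kM_k)\ge t]\le d(e\mu/t)^t$ for all $t>0$.

### A.1 Protocols and hiding schemes

An **$(r,S,s,T)$-protocol** on $\mathbb R^N$ is a decision tree of depth $r$ with affine functions at its leaves. Each internal node branches on the signs, in $\{-,0,+\}$, of at most $T$ polynomials, called tests. The tests at a node form at most $S$ groups. A group is either a single polynomial of degree at most 2, or a family of affine functions whose linear parts span at most $s$ dimensions.

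Let $\mathcal A_0\subseteq\{0,1\}^N$ and $F(x)=\min_{\chi\in\mathcal A_0}\langle\chi,x\rangle$. Partition the coordinates into $Z_0,I_1,\dots,I_r$. Vectors on a subset of the coordinates are extended by zero.

An **$(r,s,\delta)$-hiding scheme** for $F$ consists of fixed integer vectors $p_i$ on $I_i$ and a finite random process. Step $i$ of the process produces sets $\mathcal A_i\subseteq\mathcal A_{i-1}$ and $Z_i\subseteq Z_{i-1}$, an integer vector $\psi_i$ on $Z_{i-1}$, and a $0/1$ matrix $J_i:\mathbb R^{I_i}\to\mathbb R^{Z_i}$. We require:

- **(H1)** $\mathcal A_i$ is the set of minimizers of $\langle\chi,p_i+\psi_i\rangle$ in $\mathcal A_{i-1}$.
- **(H2)** For each $\mu\in\mathbb R^{I_i}$, the cost $\langle\chi,\mu-J_i\mu\rangle$ is constant on $\mathcal A_i$.
- **(H3)** Given any earlier steps and any subspace $W\subseteq\mathbb R^{I_i}$ of dimension at most $s$, with probability at least $1-\delta$,
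$$\|\ell-J_i^\top z\|\ge\|z\|/4\qquad\text{for all }\ell\in W,\ z\in\mathbb R^{Z_i}.$$
- **(H4)** Some coordinate in $Z_r$ is not constant on $\mathcal A_r$.

Here $\mu$ is the mask, and $-J_i\mu$ is the correction that preserves the ties. Let $U\ge1$ bound the absolute values of all entries of $p_i$ and $\psi_i$. Call $x\in[-1,1]^N$ **admissible** if it is negative wherever some $p_i$ is negative.

**Lemma A.1.** *Suppose $F$ has an $(r,s,\delta)$-hiding scheme with $s\ge3|Z_0|+1$ and $\delta S<1$. Then every $(r,S,s,T)$-protocol differs from $F$ by at least $(2NTU)^{-Cr^2}$ at some admissible point.*

*Proof.* Let $\rho=(2NTU)^{-C_1}$ for a large constant $C_1$. Define scales $t_1=\rho$ and $t_{i+1}=\rho^{i+2}t_i$.

**The invariant.** After stage $i$ we will have fixed the first $i$ steps of the process, masks $\mu_1,\dots,\mu_i$, and centers $\bar\mu_j\in\mathbb R^{I_j}$ for $j>i$. Write $v_j=p_j+\psi_j+\mu_j-J_j\mu_j$. Let $\Omega_i$ be the set of points

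$$\sum_{j\le i}t_jv_j+\sum_{j>i}t_j(p_j+\mu_j)+\omega,$$

where $\|\mu_j-\bar\mu_j\|_\infty\le\rho^{i+1}$ for $j>i$, and $\omega\in\mathbb R^{Z_i}$ has $\|\omega\|_\infty\le t_{i+1}/\rho$. We maintain that $\Omega_i\subseteq\Omega_{i-1}$ and that all of $\Omega_i$ reaches one node at depth $i$.

Initially all centers are zero, and every point of $\Omega_0$ is admissible. By nesting, all masks have $\|\mu_j\|_\infty\le\rho$.

**Choosing step $i$.** Introduce coordinates $(y,\phi)$ on $\Omega_{i-1}$ by $\mu_j=\bar\mu_j+\rho^iy_j$ for $j\ge i$, and $\omega=t_i\rho^i\phi$. Each test at the current node has the form

$$P=y^\top Qy+2y^\top M\phi+\phi^\top D\phi+2\alpha^\top y+2\beta^\top\phi+\gamma,$$

with $Q,D$ symmetric. Let $Q'$ be a best Frobenius approximation to $Q$ of rank at most $2|Z_0|$.

For each group, let $\widehat W$ be the span of $\alpha$ and the columns of $Q'$ and $M$, over all tests in the group. Its dimension is at most $s$ for both kinds of group, and it does not depend on step $i$. Apply (H3) to the projection of each $\widehat W$ onto $\mathbb R^{I_i}$. Since $\delta S<1$, some outcome of step $i$ works for every group. Fix it.

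Write $Jy=J_iy_i$, and let $\Pi$ be the coordinate projection from $\mathbb R^{Z_{i-1}}$ onto $\mathbb R^{Z_i}$. Then

$$\|\Pi z\|\le4\|\ell-J^\top z\|\qquad(\ell\in\widehat W,\ z\in\mathbb R^{Z_{i-1}}).\tag{1}$$

**The masks dominate each test.** Substitute

$$\phi=\phi_0-Jy+h,\qquad\phi_0=\rho^{-i}(\psi_i-J_i\bar\mu_i),\qquad h\in\mathbb R^{Z_i}.$$

This makes $\omega=t_i(\psi_i-J_i\mu_i)+t_i\rho^ih$. Up to an additive constant, the test becomes

$$P(y,h)=y^\top Gy+2g^\top y+2h^\top Ey+2f^\top h+h^\top Dh,$$

where

$$E=M^\top-DJ,\quad f=\beta+D\phi_0,\quad G=Q-MJ-J^\top E,\quad g=\alpha+M\phi_0-J^\top f.$$

We bound the three terms that involve $h$.

1. Since $\alpha+M\phi_0\in\widehat W$, (1) gives $\|\Pi f\|\le4\|g\|$.
2. The matrix $Q-G$ has rank at most $2|Z_0|$, so $\|Q-Q'\|\le\|G\|$. Hence $\|(Q'-MJ)-J^\top E\|\le2\|G\|$. Applying (1) to each column gives $\|\Pi E\|\le8\|G\|$.
3. We have $(\Pi E)^\top=M\Pi-J^\top D\Pi$. Applying (1) to each column gives $\|\Pi D\Pi\|\le32\|G\|$.

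Let $\nu=\|G\|+\|g\|$. It follows that

$$|P(y,h)-P(y^*,0)|\le50N\rho\nu\tag{2}$$

whenever $\|y^*\|_\infty\le1/2$, $\|y-y^*\|_\infty\le\rho$ and $\|h\|_\infty\le\rho$. In particular, a test with $\nu=0$ is constant on this set.

**Fixing the signs.** Draw the coordinates of $y^*$ independently and uniformly from $[-1/2,1/2]$. The functions $y_a$, $y_ay_b$ for $a<b$, and $y_a^2-1/12$ are orthogonal, have mean zero, and have variance at least $1/180$. Thus $P(y^*,0)$ has variance at least $\nu^2/360$. By anti-concentration and a union bound, some $y^*$ satisfies $|P(y^*,0)|\ge c\nu/T^2$ for all tests.

Fix $\mu_i=\bar\mu_i+\rho^iy_i^*$, and move each later center to $\bar\mu_j+\rho^iy_j^*$. The points of $\Omega_i$ then have $\|y-y^*\|_\infty\le\rho$ and $\|h\|_\infty\le\rho$. They lie in $\Omega_{i-1}$, because $\|y\|_\infty\le1$ and

$$\|t_i(\psi_i-J_i\mu_i)+t_i\rho^ih\|_\infty\le t_i(U+N\rho+\rho)\le t_i/\rho.$$

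By (2) and the choice of $\rho$, every test has constant sign on $\Omega_i$. This proves the invariant.

**The error.** Let $\mathbf e$ be the unit vector of the coordinate in (H4). For $a\in\{-1,0,1\}$, the point $x(a)=\sum_jt_jv_j+at_{r+1}\mathbf e$ lies in $\Omega_r$.

By (H1) and (H2), $v_j$ has constant cost on $\mathcal A_j$. Compare $\chi\in\mathcal A_{j-1}\setminus\mathcal A_j$ with $\chi'\in\mathcal A_r$. The scales before $j$ contribute nothing to $\langle\chi-\chi',x(a)\rangle$. By integrality, scale $j$ contributes at least $t_j(1-2N^2\rho)\ge t_j/2$. The later scales contribute at most $6NUt_{j+1}<t_j/2$ in absolute value.

All minimizers therefore lie in $\mathcal A_r$, and

$$F(x(a))=F(x(0))+t_{r+1}\min(0,a).$$

The protocol is affine on $\Omega_r$, so it errs by at least $t_{r+1}/4\ge\rho^{O(r^2)}$ at one of the three points. ∎

### A.2 A criterion for (H3)

**Lemma A.2.** *Let $E_1,\dots,E_q$ be disjoint sets of coordinates, and let $Z$ be a finite set. Independently for each $k\in[q]$, choose at random $2|Z|$ distinct coordinates $e_k^0(u),e_k^1(u)\in E_k$ and bits $\xi_k(u)$, for $u\in Z$. Assume that:*

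- *each $e_k^b(u)$ takes any given value with probability at most $\Delta^{-2}$;*
- *given these coordinates, $\xi_k(u)\oplus\xi_k(u')$ is uniform whenever $u\ne u'$.*

*Let $\tau_k:\mathbb R^Z\to\mathbb R^{E_k}$ place entry $u$ at coordinate $e_k^{\xi_k(u)}(u)$. For any fixed subspace $W$ of dimension at most $s$, with probability at least $1-|Z|(44s/\Delta^2)^{q/8}$,*

$$\max_k\big\|\ell|_{E_k}-\tau_kz\big\|\ge\|z\|/4\qquad\text{for all }\ell\in W,\ z\in\mathbb R^Z.$$

*Proof.* Identify coordinates with unit vectors. Let $D_k$ be the isometry sending $u$ to $(-1)^{\xi_k(u)}(e_k^0(u)-e_k^1(u))/\sqrt2$. Then $D_k^\top\tau_k=I/\sqrt2$.

Let $P_k$ be the orthogonal projection onto $W|_{E_k}$, and set $M_k=D_k^\top P_kD_k$. The condition on the bits makes $\mathbb EM_k$ diagonal. Its diagonal entries are at most

$$\mathbb E\big[\|P_ke_k^0(u)\|^2+\|P_ke_k^1(u)\|^2\big]\le2\operatorname{tr}(P_k)/\Delta^2\le2s/\Delta^2.$$

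Suppose the conclusion fails for some $\ell$ and a unit vector $z$. For every $k$ we then have $\langle D_kz,\ell|_{E_k}\rangle>1/\sqrt2-1/4$ and $\|\ell|_{E_k}\|<5/4$. These imply $z^\top M_kz=\|P_kD_kz\|^2>1/8$. Hence $\lambda_{\max}(\sum_kM_k)\ge q/8$. Matrix Chernoff bounds the probability of this event by $|Z|(16es/\Delta^2)^{q/8}$. ∎

### A.3 From transformers to protocols

Say that $F$ **embeds** in a graph task $f$ if there are an input $A^0$, a constant $\kappa$, and a linear map $\Lambda$ with entries in $[-1,1]$, with the following property. For every admissible $x$ and $0<\eta\le1/(8n^2)$, the matrix $A^0+\eta\Lambda x$ is a valid input and

$$f(A^0+\eta\Lambda x)=\kappa+\eta F(x).$$

**Lemma A.3.** *Suppose $F$ embeds in $f$ and has a $(2L+1,4\bar m,n^{-14})$-hiding scheme with $|Z_0|\le n$ and $N,U\le n^C$. Then no transformer of depth $L$ and width $m$ solves $f$.*

*Proof.* **Hardmax.** Run the transformer on $A^0+\eta\Lambda x$. We build a protocol in which all token states are affine in $x$, given the signs seen so far.

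The input MLPs take one round. It has one group per token, with at most $2^B$ tests spanning at most $n$ dimensions. An attention step takes one round, which compares scores using at most $Hn^3$ quadratic tests. Their signs determine the attention weights. The following MLPs take one more round, with $n$ groups of dimension at most $m$.

Subtract $\kappa$ from the output and divide by $\eta$. The result is a $(2L+1,n^{13},4\bar m,2^{O(B)})$-protocol. By Lemma A.1, the transformer errs by at least $\eta\tau$, where $\tau=2^{-O(L^2B)}$ does not depend on $\eta$. Take $\eta=1/(8n^2)$.

**Softmax.** Replace each attention map, including its residual connection, by its first-order Taylor polynomial at the states reached on $A^0$. The attention steps are now affine. The argument above shows that this linearized network errs by at least $\eta\tau$ at some admissible point.

It remains to compare the two networks. Attention weights sum to one, so the states on $A^0$ have norm $2^{O(LB)}$. The scores are quadratic, and softmax has bounded first and second derivatives. Hence, within distance 1 of these states, the first two derivatives of each attention map are bounded by some $\Gamma=2^{O(LB)}$, with $\Gamma\ge1$.

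Put $G=(2^B\Gamma)^{L+1}$ and $\theta=\|\eta\Lambda x\|\le\eta n^{O(1)}$. If $G\theta\le1$, the true states stay within $G\theta$ of those on $A^0$. The distance $d_j$ between the true and linearized states after layer $j$ satisfies

$$d_0=0,\qquad d_j\le2^B\Gamma\,(d_{j-1}+G^2\theta^2).$$

Thus $d_L\le LG^3\theta^2\le2^{O(L^2B)}\eta^2$. A suitable $\eta=2^{-O(L^2B)}$ makes $G\theta\le1$ and $d_L\le\eta\tau/2$. The true transformer then errs by at least $\eta\tau/2$.

In both cases the error exceeds $2^{-C_0L^2B}$ when $C_0$ is large enough. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 4.1

Suppose $L<c\sqrt R/\log^2n$. Set $r=2L+1$, $s=4\bar m$ and $K=\lceil120\log n\rceil$. Let $\Delta=2^d$ be the least power of two with $\Delta^2\ge88s$. We construct a hiding scheme for minimizing a quadratic function of Boolean variables.

**Controls.** The variables are controls and gates. Each level $i\in[r]$ has $6Kd+2$ controls, two of which are named *zero* and *one*. There is one further control, of level $r+1$. The total is $O(L\log^2n)\le O(c\sqrt n)$, which is at most $\Delta$ for small $c$. Identify the controls with distinct elements of $\mathbb F_2^d$.

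**Gates.** A *switch* has input wires $(a_v)$, an involution $\pi$ of their indices, and two controls $b,\bar b$ of its own. Using three gates per wire, it outputs

$$a'_v=(a_v\wedge\bar b)\vee(a_{\pi(v)}\wedge b).$$

For each level $i\in[r]$ and each $k\in[K]$, build two circuits from switches with level-$i$ controls.

- The first has wires indexed by $\mathbb F_2^d\times\mathbb F_2$. Input $(u,0)$ is the control $u$ whenever $u$ has level greater than $i$. All other inputs are *zero*. It applies the $d$ switches $(v,e)\mapsto(v,e+v_j)$, followed by the $d$ switches $(v,e)\mapsto(v+\mathbf e_j,e)$.
- The second has wires indexed by $\mathbb F_2^d$. Input $0$ is *one*, and the others are *zero*. It applies the $d$ switches $v\mapsto v+\mathbf e_j$.

There are $O(rK\Delta d)=O(L\sqrt{\bar m}\log^2n)\le n-2$ variables in total.

**Coordinates.** The coordinates are monomials in these variables, and $\mathcal A_0$ consists of their value vectors over all Boolean assignments. Let $Z_i$ be the set of controls of level greater than $i$.

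The set $I_i$ contains $g,ga,ga'$ for every level-$i$ gate $g$ with inputs $a,a'$. For each $k$, it also contains a *grid* $E_k$. This consists of all products of an output of the first circuit with an output of the second. Let $p_i$ be the coefficient vector of

$$\sum_gw_g\,g\,(\theta_g-2a-2a')-\sum_{k=1}^K\sum_{e\in E_k}e.$$

Here $\theta_g=3$ for AND gates, $\theta_g=1$ for OR gates, and $w_g=3\Delta\cdot5^{4d-\mathrm{depth}(g)}$. Depths are at most $4d$, so the coefficients are integers of size $n^{O(1)}$. All quadratic coefficients are negative.

For any fixed values of the controls, this expression is minimized exactly when every level-$i$ gate is evaluated correctly. Indeed, flipping an incorrect gate $g$ lowers its own term by at least $w_g$. An internal gate feeds at most two gates, whose terms rise by at most $4w_g/5$ in total. An output gate changes the grid terms by at most $2\Delta<w_g$.

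**Step $i$.** For each $k$, draw $\zeta_k,\sigma_k,\sigma'_k\in\mathbb F_2^d$ independently and uniformly. Use them as the values of $b$ in the three runs of $d$ switches. Set $\bar b=1-b$, and give *zero* and *one* their named values. Let $\mathcal A_i$ consist of the assignments in $\mathcal A_{i-1}$ that have these control values and correct level-$i$ gates. All variables of higher level remain free.

On $\mathcal A_i$, the first circuit carries each $u\in Z_i$ to output $(u+\sigma_k,\langle u,\zeta_k\rangle)$, and its other outputs are zero. The second circuit outputs the indicator of $\sigma'_k$. Each AND gate has a constant input, and each OR gate has an input that is identically zero. Consequently, every monomial in $I_i$ is either constant on $\mathcal A_i$ or equal there to a single control in $Z_i$.

Set $J_i(u,e)=1$ when monomial $e$ equals control $u$ on $\mathcal A_i$, and $J_i(u,e)=0$ otherwise. This gives (H2).

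Let $\psi_i$ equal $-J_ip_i$ on $Z_i$. On each level-$i$ control, let it be $\pm(2\|p_i\|_1+1)$, with the sign that favors the chosen value. These terms force the level-$i$ controls, because $\|p_i-J_ip_i\|_1\le2\|p_i\|_1$. Minimization then forces correct gates, and by (H2) the cost is constant on $\mathcal A_i$. This gives (H1). The control of level $r+1$ gives (H4).

For (H3), apply Lemma A.2 to the $K$ grids, with

$$e_k^b(u)=\big((u+\sigma_k,b),\sigma'_k\big),\qquad\xi_k(u)=\langle u,\zeta_k\rangle.$$

Its hypotheses hold, and $(J_i^\top z)|_{E_k}=\tau_kz$. The failure probability is at most $n2^{-K/8}\le n^{-14}$.

**Embedding.** We use the standard correspondence between quadratic functions and cuts (Picard and Ratliff, 1975). Give each variable its own node other than $1$ and $n$. For each quadratic monomial $vw$, set $A_{vw}=-\eta x_{vw}/2$. For each variable $v$, set

$$A_{1v}=\tfrac12,\qquad A_{vn}=\tfrac12+\eta x_v+\tfrac\eta2\sum_wx_{vw}.$$

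All other capacities are zero. For admissible $x$ we have $x_{vw}<0$, so the capacities lie in $[0,1]$.

Assign $y_v=1$ to the variables on the source side of a cut, and $y_v=0$ to the others. Since $|y_v-y_w|=y_v+y_w-2y_vy_w$, the capacity of the cut is

$$\kappa+\eta\Big(\sum_vx_vy_v+\sum_{vw}x_{vw}y_vy_w\Big),$$

where $\kappa$ is half the number of variables. By the max-flow min-cut theorem, $F$ embeds in $\mathrm{flow}$. Lemma A.3 completes the proof. ∎

### B.2 Proof of Theorem 4.2

Both upper bounds use the following lemma. Call tokens $2,\dots,n$ *workers*. Since $A$ is symmetric, their rows contain the whole input.

**Lemma B.1.** *Suppose each worker stores $d$ numbers and $m\ge n+2d$. One softmax or hardmax layer with at most $2n^2$ heads can deliver to each worker any $d$ prescribed linear combinations of all the stored numbers.*

*Proof.* Each token holds its one-hot position, its storage, and an empty buffer. The storage of token $1$ is zero.

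Use two heads for each pair of workers $i,j$. The first gives score 1 to query $i$ with key $j$, and score 0 to all other pairs. Its value matrix $V$ maps storage to buffer. The second head uses key $1$ in place of $j$, and value matrix $-V$.

The two heads cancel at every query other than $i$. At $i$ their sum is $\gamma V\mathbf x_j$, where $\gamma=(e-1)/(e+n-1)$ for softmax and $\gamma=1$ for hardmax. Choose $\gamma V$ to be the required contribution of worker $j$. The MLP then updates the storage and clears the buffer. ∎

Now take $d=\lfloor(m-n)/2\rfloor$. Distribute the labeled edges equally among the workers, padding with loops of capacity zero. Sort them by decreasing capacity using the network of Batcher (1968), in which each comparator merges and splits two workers' lists. This takes $O(\log^2n)$ layers. Divide the sorted list into $O(R)$ consecutive blocks of at most $d/6$ edges.

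Represent cuts by $y\in\{0,1\}^n$ with $y_1=1$ and $y_n=0$. Let $\mathrm{cap}(y)$ be the capacity of $y$, and let $\mathrm{OPT}$ be its minimum. Token $n$ maintains:

- a family $\mathcal L$ of cuts containing all minimum cuts, encoded as one integer;
- a vector $\phi\in\mathbb R^n$ such that the processed edges contribute $\langle\phi,y\rangle$ to each $y\in\mathcal L$.

Initially $\mathcal L$ contains all cuts and $\phi=0$.

To process a block, send its least capacity $\theta$ to all workers. Each worker rounds its capacities in later blocks down to multiples of $\theta/n^2$. If $\theta=0$, these capacities are already zero. The multipliers are at most $n^2$, and the worker packs them and their edge labels into one integer.

Token $n$ receives these integers and the exact block. It thereby knows a function $\mathrm{cap}'$ on $\mathcal L$ with $0\le\mathrm{cap}-\mathrm{cap}'\le\theta/2$. The second inequality is strict if $\theta>0$. It keeps the cuts with $\mathrm{cap}'(y)\le\min_{\mathcal L}\mathrm{cap}'+\theta/2$, which include all minimum cuts.

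Consider a block edge $uv$ with $A_{uv}>0$. Every kept cut has capacity less than $\mathrm{OPT}+A_{uv}$. If two kept cuts $y,y'$ crossed $uv$ in opposite directions, submodularity would give

$$\mathrm{cap}(y\wedge y')+\mathrm{cap}(y\vee y')\le\mathrm{cap}(y)+\mathrm{cap}(y')-2A_{uv}<2\,\mathrm{OPT},$$

which is impossible. So the edge contributes $\pm A_{uv}(y_u-y_v)$, with one sign on the whole new family. Add this term to $\phi$.

After the last block, output $\min_{y\in\mathcal L}\langle\phi,y\rangle$. Each block takes two layers. There are finitely many integer codes, and given the codes, every decision is a linear comparison. All local maps are therefore MLPs in the sense of Section 3. ∎

## C Proofs from Section 5

### C.1 A hiding scheme for paths

**Lemma C.1.** *Let $K\ge2$ be even and let $\Delta\ge2$ be an integer with $(3K)^r\Delta+2\le n$. There is a function $F$ that embeds in $\mathrm{dist}$ and in $\mathrm{dist}_{K^r+1}$ and has, for every $s$, an $(r,s,\delta)$-hiding scheme with*

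$$\delta=n(44s/\Delta^2)^{K/16},\qquad|Z_0|\le n,\qquad N,U\le n^C.$$

*Proof.* Let $D=K^r$, $w_i=3^{r-i}\Delta$ and $V_i=\{0,\dots,w_i-1\}$. Define

$$F(x)=\min_{a_1,\dots,a_D\in V_0}\Big[\sum_{j=1}^Dx_j(a_j)+\sum_{j=1}^{D-1}x_{j,j+1}(a_j,a_{j+1})\Big].$$

The unary coordinates form $Z_0$. The table $x_{j,j+1}$ belongs to $I_i$ when $K^{i-1}$ is the largest power of $K$ dividing $j$. On each such table, set $p_i(a,a')=-2aa'$.

**The surviving paths.** Divide the indices $1,\dots,D$ into consecutive *$i$-blocks* of length $K^i$. After step $i$, each index $j$ has a strictly increasing map $g_j:V_i\to V_0$, which is initially the identity. The set $\mathcal A_i$ is obtained by choosing one label $u\in V_i$ for each $i$-block and setting $a_j=g_j(u)$ throughout that block.

Let $Z_i$ consist of the coordinates $x_j(g_j(u))$, where $j$ starts an $i$-block and $u\in V_i$. A vector on $Z_i$ can assign an arbitrary cost to each label of each block.

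**Step $i$.** Treat each $i$-block independently. It consists of $K$ sub-blocks of level $i-1$, joined by $K-1$ tables of $I_i$. For sub-block $k$, draw $\sigma_k\in\{0,\dots,\Delta-1\}$ and bits $\xi_k(u)$, all independently and uniformly. Put

$$f_k(u)=2u+\sigma_k+\xi_k(u)\qquad(u\in V_i).$$

This map is strictly increasing. Its values lie in $V_{i-1}$, since $2w_i+\Delta\le w_{i-1}$. The new maps in sub-block $k$ are $g_j\circ f_k$. In the rest of this step, $g_j$ denotes the old map.

For $k<K$, let $j$ be the last index of sub-block $k$. Write $\alpha_k=g_j\circ f_k$ and $\beta_k=g_{j+1}\circ f_{k+1}$. Define

$$X_k(u)=\sum_{v<u}\big(\alpha_k(v+1)-\alpha_k(v)\big)\big(\beta_k(v)+\beta_k(v+1)\big),\qquad Y_k(u)=2\alpha_k(u)\beta_k(u)-X_k(u).$$

These are integers of absolute value at most $2w_0^2$. We claim that

$$X_k(u)+Y_k(u')-2\alpha_k(u)\beta_k(u')\ge0,\quad\text{with equality exactly when }u=u'.\tag{3}$$

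For $u>u'$, the left side equals

$$\sum_{u'\le v<u}\big(\alpha_k(v+1)-\alpha_k(v)\big)\big(\beta_k(v)+\beta_k(v+1)-2\beta_k(u')\big),$$

and every term is positive. For $u<u'$, it is minus the same sum over $u\le v<u'$, where every term is negative. For $u=u'$ it is zero.

Let $\psi_i$ charge $X_k(u)+Y_{k-1}(u)$ for label $f_k(u)$ of sub-block $k$, with $X_K=Y_0=0$. Let it charge $7Kw_0^2$ for labels outside the image of $f_k$.

A block that uses an outside label has positive cost under $p_i+\psi_i$, since its other terms total at least $-6Kw_0^2$. Otherwise its cost is a sum of expressions (3). That sum vanishes exactly when all sub-blocks use the same $u$. This proves (H1).

In the row of $J_i$ for this block and label $u$, put ones at the entries $(\alpha_k(u),\beta_k(u))$ of its $K-1$ tables. Then $\mu-J_i\mu$ has cost zero on $\mathcal A_i$, which is (H2). The final block has $\Delta\ge2$ labels, which gives (H4).

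For (H3), apply Lemma A.2 to the $K/2$ tables of a block with odd $k$, taking

$$e_k^b(u)=\big(g_j(2u+\sigma_k+b),\ \beta_k(u)\big).$$

These tables use disjoint pairs $f_k,f_{k+1}$, so they are independent. The shifts $\sigma_k,\sigma_{k+1}$ give each value probability at most $\Delta^{-2}$. The bits $\xi_k(u)$ are independent of the coordinates. Take a union bound over the blocks, and add their squared inequalities. This gives (H3) with failure probability at most $|Z_i|(44s/\Delta^2)^{K/16}$.

**Embedding.** Create a node $(j,a)$ for each $j\in[D]$ and $a\in V_0$. With the two terminals, this uses $(3K)^r\Delta+2\le n$ nodes. Join consecutive layers completely, join node $1$ to the first layer, and join the last layer to node $n$. These edges have base length $1/(2D+2)$, and all other pairs have length 1.

Add $\eta x_j(a)$ to each forward edge leaving $(j,a)$, and add $\eta$ times each table entry to its edge. Every length changes by at most $2\eta$. A path that is not a forward path either uses an edge of length 1 or has at least $D+3$ edges. For $\eta\le1/(8n^2)$, it is longer than every forward path. Both distances therefore equal $1/2+\eta F(x)$. ∎

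### C.2 Proof of Theorem 5.1

Suppose $1\le L<c\lambda(n,m)$. For small $c$, this forces $R$ to exceed any prescribed constant. Take $r=2L+1$, $s=4\bar m$ and $\Delta=\lceil nR^{-1/4}\rceil$. Let $K$ be the least even integer above $1000\log n/\log R$.

We have $\log(3K)=O(\log(2+\log n/\log R))$. Hence $(3K)^r\le R^{1/4}/4$ for small $c$, and the graph of Lemma C.1 fits into $n$ nodes. Moreover,

$$44s/\Delta^2\le176R^{-1/2}\le R^{-1/4},$$

so $\delta\le nR^{-K/64}\le n^{-14}$. Lemma A.3 applies. ∎

### C.3 Proof of Theorem 5.2

We may leave coordinates unused, and $\lambda=O(1)$ when $R=O(\log n)$. So assume $R\ge\log n$. Use Lemma B.1 with $d=\lfloor(m-n)/2\rfloor\ge m/4$.

**Powering.** Suppose integers $k\ge2$ and $g$ satisfy

$$g^{k+1}\le n-1,\qquad g^2\ge16kR.\tag{4}$$

We show that two layers compute the $k$-th min-plus power of a stored $n\times n$ matrix. As in Dolev et al. (2012), divide the nodes into $g$ nearly equal groups and assign a worker to each $(k+1)$-tuple of groups. In the first layer, the worker receives the $k$ blocks along its tuple and multiplies them. These blocks have at most $4kn^2/g^2\le d$ entries.

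Each entry of the power is the minimum of $g^{k-1}$ of the resulting candidates. In the second layer, each worker computes at most $2n$ entries. It receives at most $2ng^{k-1}\le2n^2/g^2\le d$ numbers.

If $R\ge n^{1/10}$, take $k=2$ and $g=\lfloor(n-1)^{1/3}\rfloor$. Then (4) follows from $m\ge Cn^{4/3}$. Otherwise take $k=\lfloor\log n/(3\log R)\rfloor$ and $g=\lceil4R\rceil$. Then $3\le k\le R$ and $g^{k+1}\le R^{2(k+1)}\le n^{8/9}$, so (4) holds again. In both cases, $\log k=\Omega(\log(2+\log n/\log R))$.

Let $u=\lfloor\sqrt d\rfloor-2$. Repeat the powering step until we have all distances with at most $h$ hops, for some $h\ge3(n/u)\ln n$. This threshold is $O(\sqrt R\log n)\le R^{O(1)}$, so $O(1+\lambda(n,m))$ layers suffice.

**Hubs.** Following Ullman and Yannakakis (1991), give each worker a set consisting of the two terminals and $u$ independent random nodes. Fix a simple path. A worker's set misses some run of $h$ consecutive nodes of this path with probability at most $ne^{-hu/n}\le n^{-2}$.

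All workers fail with probability at most $n^{-2(n-1)}$, and there are fewer than $n^n$ simple paths from $1$ to $n$. We can therefore fix the sets so that every such path has a successful worker.

In one layer, each worker receives the at most $d$ computed distances within its set. It finds the shortest route between the terminals using these distances. No result is below $\mathrm{dist}(A)$, and a worker that is successful for a shortest path attains it. A last layer takes the minimum.

All local computations use polynomially many additions and minima, so they are polynomial-size ReLU networks. ∎

### C.4 Proof of Corollary 5.3

Apply Lemma C.1 with $r=2L+1$, $s=4\bar m$ and $\Delta=\lfloor(n-2)/(3K)^r\rfloor=\Theta(n)$. Suppose $m\le c'n^{2-240/K}$ for a small $c'=c'(K,L)$. Since $K>240$, the same bound holds for $\bar m$ when $n$ is large. Then $44s/\Delta^2\le n^{-240/K}$ and $\delta\le n^{-14}$, so Lemma A.3 gives the lower bound.

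For the upper bound, use one powering step with $g=\lfloor(n-1)^{1/(k+1)}\rfloor$, and let token $n$ compute entry $(1,n)$. This takes two layers, and (4) holds at width $O(kn^{2-2/(k+1)})$. ∎
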